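# The Price of *m*-Transportability: How Many Units a Transported Effect Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is *m*-transportable if it is determined by observations in a target environment and experiments in $m$ source environments. We ask how many units are needed to estimate it. Variables take $k$ values, and experiments may be chosen adaptively, but each fixes its values before the unit is run. The *price* of the effect is the upper limit, as $N\to\infty$, of $N$ times the minimax mean squared error over positive models.

For every selection diagram we bound the price between two powers of $k$ whose exponents are vertex cut numbers. The bounds match on a class that we call plain. It contains all instances in which the relevant subgraph has at most one nontrivial c-component, or in which each source shares at most one c-component with the target. Even on plain instances the exponent is NP-hard to compute. Outside this class it can be $3/2$, and it is undecidable whether it equals a given integer. Thus the complete algorithm for *m*-transportability cannot be extended to one that reports the exact exponent.

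## 1 Introduction

Experiments are expensive, which is the main reason to reuse them in populations where they were not run. Pearl and Bareinboim (2011) formalized such reuse with selection diagrams. Lee and Honavar (2013) and Bareinboim and Pearl (2013) treated $m$ sources, each open to every experiment. Lee and Honavar's algorithm **msID** decides in polynomial time whether an effect is *m*-transportable, and if so returns a transport formula.

A transport formula takes the experimental distributions as known, and so hides its cost. Suppose that one hospital has patients like those of the target, and another has its prescribing habits. A marker is measured, a dose is prescribed in response, and an outcome follows that shares a hidden cause with the marker. A trial in the first hospital fixes the dose in advance. With $k$ doses, perhaps only one patient in $k$ receives the dose that the target would have prescribed. We study how such losses accumulate in a diagram, and how far a good choice of sources and experiments can reduce them.

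Our contributions are the following.

(i) For every instance, the price lies between constant multiples of $k^{\tau}$ and $k^{\tau^+}$, where $\tau$ and $\tau^+$ are cut numbers of the paths that leave a c-component and return to it. The lower bound covers all adaptive choices of sources and experiments. On plain instances the price is $\Theta(k^\tau)$.

(ii) On $n$ variables, the largest finite exponent is exactly $\lfloor n/2\rfloor-1$. Sampling the terms of the formula returned by **msID** can incur this exponent when the optimal one is $0$.

(iii) The exponent is NP-hard to compute on plain instances. In general it need not be an integer, and no algorithm decides whether it equals a given integer, even for transportable effects with one source.

The completeness theory has been extended to limited experiments (Bareinboim and Pearl 2014; Lee, Correa, and Bareinboim 2020), and *do*-calculus has been shown incomplete for arbitrary marginal inputs (Kivva, Novik, and Kiyavash 2026). These results concern exact distributions. The closest statistical work is that of Acharya et al. (2018). They learn a whole causal model from experiments when in-degrees and c-components are bounded, bound the number of distinct interventions from below, and note the application to transport. Bhattacharyya et al. (2020) give sample bounds for observational data, and Jung et al. (2023) construct estimators from a given collection of experiments. We optimize over the experiments for a single effect, and obtain bounds for each diagram. Borrowed techniques are credited where they are used.

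## 2 Preliminaries

Let $G$ be a semi-Markovian causal diagram (Pearl 2000) on $\mathbf V$, with $n=|\mathbf V|$. Each bidirected edge carries a hidden variable, and each vertex has private noise. These exogenous variables are finite and independent. A mechanism may ignore some of its arguments.

Let $\Delta^j\subseteq\mathbf V$ be the set of vertices to which the selection variables of source $j$ point. Outside $\Delta^j$, each vertex has the same mechanism and the same law of exogenous parents in source $j$ as in the target. A *$k$-model* consists of such models for the target and all sources, with $k$ values per observed variable and strictly positive observational distributions.

An *instance* consists of $G$, the sets $\Delta^1,\dots,\Delta^m$, and disjoint sets $\mathbf X,\mathbf Y$ with a directed path from $\mathbf X$ to $\mathbf Y$. Let $\mathbf A$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$, including $\mathbf Y$. We write $P$ for the target law $P^*_{\mathbf x}$ on $\mathbf A$.

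A *component* $\mathbf C$ is a c-component of $G[\mathbf A]$, that is, a maximal set connected by bidirected edges of that graph. It is *exposed* if it contains a descendant of $\mathbf X$. Source $j$ is *clean* for $\mathbf C$ if $\Delta^j\cap\mathbf C=\emptyset$. For a given $\mathbf C$ we put
$$\mathbf O=\mathbf A\setminus\mathbf C,\qquad \bar{\mathbf C}=(\mathbf C\cup Pa(\mathbf C))\cap\mathbf A .$$

For $\mathbf B\subseteq\mathbf V$, let $Q[\mathbf B](\mathbf v)$ be the probability that the target's structural equations for $\mathbf B$ hold at $\mathbf v$ (Tian and Pearl 2002). It is the law of $\mathbf B$ when its outside parents are set by intervention. It is unchanged in source $j$ if $\mathbf B\cap\Delta^j=\emptyset$. It is multiplicative over disjoint sets with no bidirected edge between them.

## 3 The Price of *m*-Transportability

We allow samples from exactly the distributions in Lee and Honavar's information set.

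**Definition 1 (Price).** A *protocol* draws $N$ fresh units in turn. For each one it chooses either $P^*(\mathbf V)$ or a source experiment $P^j(\mathbf V\setminus\mathbf T\mid do(\mathbf t))$. The choice may be random and may depend on earlier units. The protocol then outputs an estimate $\hat\theta$. Let
$$\mathcal R(k,N)=\max_{\mathbf x,\mathcal E}\ \inf_{\text{protocols}}\ \sup_{k\text{-models}}\mathbb E\big(\hat\theta-P^*_{\mathbf x}(\mathbf Y\in\mathcal E)\big)^2 .$$
The *price* and the *exponent* of the instance are
$$\sigma^2(k)=\limsup_{N\to\infty}N\,\mathcal R(k,N),\qquad \kappa=\limsup_{k\to\infty}\frac{\log\sigma^2(k)}{\log k}.$$

A small error $\varepsilon$ therefore costs about $\sigma^2(k)/\varepsilon^2$ units. Experimenting in the target itself would have price $1/4$.

**Definition 2 (Cut).** A *return path* of $\mathbf C$ is a directed path $C\to W_1\to\dots\to W_l\to C'$ with $C,C'\in\mathbf C$, $l\ge1$ and all $W_i\in\mathbf O$. The $W_i$ are *relays* of $\mathbf C$. A set *cuts* the path if it contains one of $C,W_1,\dots,W_l$. For a clean source $j$, let $\tau(\mathbf C,j)$ be the least size of a set that cuts every return path meeting $\Delta^j$.

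**Definition 3 (Shield).** For $\mathbf Z\subseteq\mathbf A$, let $\mathbf B$ be the set of vertices of $\mathbf O\setminus\mathbf Z$ with a directed path to $\mathbf C$ whose nonfinal vertices lie in $\mathbf O\setminus\mathbf Z$. Let $\mathbf L$ be the smallest subset of $\mathbf B$ that contains the children of $\mathbf C\setminus\mathbf Z$ in $\mathbf B$ and is closed under following edges $\to$ and $\leftrightarrow$ within $\mathbf B$. We call $\mathbf Z$ a *shield* for a clean source $j$ if $\mathbf L\cap\Delta^j=\emptyset$. Let $\tau^+(\mathbf C,j)$ be the least size of a shield.

Both numbers are $\infty$ when $j$ is not clean. Put
$$\tau=\max_{\mathbf C\text{ exposed}}\min_j\tau(\mathbf C,j),\qquad \tau^+=\max_{\mathbf C\text{ exposed}}\min_j\tau^+(\mathbf C,j).$$

An instance is *plain* if, for each exposed $\mathbf C$ and each source $j$ clean for it, every relay of $\mathbf C$ with a bidirected edge in $G[\mathbf A]$ lies in $\Delta^j$. This holds if at most one component has more than one vertex. It also holds if each set $\mathbf A\setminus\Delta^j$ lies within one component.

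**Proposition 1.** *Always $\tau\le\tau^+$, with equality on plain instances.*

*Proof.* The relays of a return path not cut by $\mathbf Z$ all lie in $\mathbf L$. Hence a shield cuts every return path meeting $\Delta^j$.

Conversely, suppose that $\mathbf Z$ cuts all these paths. A vertex reached from $\mathbf C\setminus\mathbf Z$ by a directed path within $\mathbf B$ lies on an uncut return path, so it is a relay outside $\Delta^j$. In a plain instance it has no bidirected edge in $G[\mathbf A]$. Such vertices therefore exhaust $\mathbf L$, and $\mathbf Z$ is a shield. □

**The Cost of Interleaving** Consider the chain $X\to V_1\to\dots\to V_{n-1}=Y$, where $n\ge3$, with all edges $V_i\leftrightarrow V_{i+2}$. Let $\Delta^1$ consist of the even vertices and $\Delta^2$ of the odd ones. Each source supplies one of the two c-factors, so the effect is *m*-transportable, and the instance is plain. No vertex cuts two of the return paths $V_1\to V_2\to V_3$, $V_3\to V_4\to V_5$, and so on. Hence $\tau\ge\lfloor n/2\rfloor-1$.

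## 4 Characterizing the Price

### 4.1 Lower Bounds

We hide the effect in configurations that are typical in the target under $do(\mathbf x)$ and rare in every useful experiment.

**Definition 4 (Probe).** A *$(K,p)$-probe* for $\mathbf C$, where $p>0$, consists of:

- an alphabet $\Omega$ of size $K$ and a set $\Gamma\subseteq\Omega^{\bar{\mathbf C}}$;
- independent finite random variables on the bidirected edges within $\mathbf O$;
- for each $W\in\mathbf O$, an $\Omega$-valued function of its parents in $\mathbf A$ and its incident edge variables.

Give $\mathbf C$ independent uniform values and evaluate the functions. We require:

(a) the values on $\bar{\mathbf C}$ always lie in $\Gamma$;

(b) they lie in $\Gamma$ with probability at most $p$ whenever a set $\mathbf T\subseteq\mathbf O$ that contains $\Delta^j\cap\mathbf A$, for some clean $j$, is held at constants.

The next lemma combines the parity construction of Shpitser and Pearl (2006) with a small perturbation of the uniform law, as in Evans (2018).

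**Lemma 1.** *If an exposed component has a $(K,p)$-probe and $k\ge4K$, then $\mathcal R(k,N)\ge1/(512Np)$ for all large $N$.*

*Proof.* We may assume $k=4K$, since a value can be split at random into several that all mechanisms treat alike. A value is then a triple: a *datum* in $\Omega$, a *sign* $s=\pm1$, and a *flag* in $\{0,1\}$.

Each vertex of $\mathbf A\setminus\mathbf Y$ selects one child in $\mathbf A$. Let $\rho_V$ be $s_V$ times the signs of the vertices that selected $V$. Then $\prod_{\mathbf A}\rho_V=\prod_{\mathbf Y}s_V$. Let $\mathcal E$ be the event that this product is $1$.

Fix a shortest directed path from $\mathbf X$ to $\mathbf C$, say from $X_0$ to $V_0$. Its inner vertices lie in $\mathbf O$. Choose $\mathbf x$ so that $X_0$ has flag $1$.

*Mechanisms outside $\mathbf C$.* Vertices outside $\mathbf A$ output a constant with flag $0$. A vertex $W\in\mathbf O$ computes its datum by the probe and chooses its sign so that $\rho_W=1$. It copies its predecessor's flag if it is on the path, and otherwise has flag $0$. For positivity, each vertex outside $\mathbf C$ independently *errs* with probability $\min(p,1/4)/n$, and then outputs a uniform value.

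*Mechanisms in $\mathbf C$.* Take a spanning tree of bidirected edges of $\mathbf C$. Each tree edge $e$ carries a uniform sign $\epsilon_e$ and an independent uniform *guess* in $\Omega^{\bar{\mathbf C}}$. The vertex $V_0$ holds one further private guess.

A vertex $V\in\mathbf C$ draws its datum and flag uniformly. It is *active* if all its guesses equal one element of $\Gamma$ that agrees with its own datum and with the data of its parents in $\mathbf A$. For $V_0$ we also require that its predecessor on the path has flag $1$. For $\lambda\in[0,1/2]$, the kernel of $V$ is
$$k^{-1}\Big(1+\lambda\,\rho_V\,\mathbb 1\{V\text{ active}\}\prod_{e\ni V}\epsilon_e\Big).$$
In source $j$, the vertices of $\Delta^j$ instead output independent uniform values. This defines a $k$-model for each $\lambda$.

*The perturbation.* Expand a product of these kernels over a subset of $\mathbf C$ and average over the $\epsilon_e$. A nonconstant term survives only if it involves every vertex of the tree. All vertices are active only if all $|\mathbf C|$ guesses equal the actual data on $\bar{\mathbf C}$. Put $\delta=\lambda^{|\mathbf C|}K^{-|\mathbf C||\bar{\mathbf C}|}$ and
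$$\phi=\mathbb 1\{\text{the data lie in }\Gamma\text{ and }V_0\text{ receives flag }1\}\prod_{V\in\mathbf C}\rho_V .$$
If a vertex of $\mathbf C$ is intervened on, or has its mechanism replaced in the source, the law of a unit does not depend on $\lambda$. Otherwise it is $(1+\delta\phi)$ times the law at $\lambda=0$, and the $\chi^2$-divergence is $\delta^2\Pr_0(\phi\ne0)$.

In the latter case $\Pr_0(\phi\ne0)\le p$ for every available distribution. In a target observation, a flag $1$ can reach $V_0$ only if some vertex errs. In a clean source, condition on which vertices err and on all uniform outputs outside $\mathbf C$, and apply (b). By the chain rule, the Kullback–Leibler divergence between the two transcripts of any protocol is at most $N\delta^2p$.

*The gap.* In the target under $do(\mathbf x)$ we have $\mathbb E_0\phi=0$, since both laws sum to one. The two effects therefore differ by $\frac\delta2\mathbb E_0[\phi\prod_{\mathbf A}\rho_V]$. By (a), the integrand equals $1$ when no vertex errs, which has probability at least $3/4$. So the gap is at least $\delta/4$.

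For large $N$ we can choose $\lambda$ with $\delta^2=1/(2Np)$. Pinsker's inequality bounds the total variation between transcripts by $1/2$. The two-point method (Tsybakov 2009) gives risk at least $(\delta/8)^2/4=1/(512Np)$. □

The rarity of $\mathbf x$ serves only to make target observations uninformative. It is unnecessary if $G$ contains both $X_0\to V_0$ and $X_0\leftrightarrow V_0$. In that case let $X_0$ copy a uniform hidden variable on the latter edge, and replace the flag condition by the condition that $X_0$ differs from this variable.

A probe must defeat all sources and all experiments at once. Random linear network coding, devised to serve many receivers at once (Ho et al. 2006), achieves this.

**Lemma 2.** *Let $t=\min_j\tau(\mathbf C,j)$ be finite and let $K=2^d$. Then $\mathbf C$ has a $(K,8^nK^{-t})$-probe.*

*Proof.* Let $\Omega=\mathbb F_2^d$. For each arrow $V\to W$ of $G[\mathbf A]$ with $W\in\mathbf O$, choose an independent uniform $d\times d$ matrix $M_{VW}$. Given values $\mathbf r$ on $\mathbf C$, put $a_V=r_V$ on $\mathbf C$ and $a_W=\sum_VM_{VW}a_V$ on $\mathbf O$. Let $\Gamma$ consist of the resulting restrictions to $\bar{\mathbf C}$, so that (a) holds.

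Fix $\mathbf T\subseteq\mathbf O$, and let $b$ denote the values when $\mathbf T$ is held at constants. They lie in $\Gamma$ exactly when $a=b$ on $\bar{\mathbf C}$. For fixed matrices this is an affine condition on $\mathbf r$, whose probability is largest when the constants are zero. Assume that they are, and call the probability $p_{\mathbf T}$. Let $t(\mathbf T)$ be the least size of a set cutting all return paths that meet $\mathbf T$.

Now treat both $\mathbf r$ and the matrices as random. Let $\Lambda_V\subseteq\mathbb F_2^2$ be the row space of the $d\times2$ matrix $[a_V\ b_V]$. With $\pi(y,z)=(y,0)$ and sums over parents in $\mathbf A$, define
$$\bar\Lambda_W=\begin{cases}\langle(1,1)\rangle& W\in\mathbf C,\\ \sum_{V\to W}\Lambda_V& W\in\mathbf O\setminus\mathbf T,\\ \pi\big(\sum_{V\to W}\Lambda_V\big)& W\in\mathbf T.\end{cases}$$
Reveal the vertices in topological order. Given the past, the $d$ rows at $W$ are independent and uniform in $\bar\Lambda_W$. They fail to span it with probability at most $3/K$. Let $\mathbf Z$ be the set of vertices where they fail.

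Suppose that a return path meets $\mathbf T$ and is not cut by $\mathbf Z$. Along it, $\Lambda$ contains $(1,1)$ before the first vertex of $\mathbf T$, and contains $(1,0)$ from that vertex to the last relay. So $a\ne b$ at the last relay, which belongs to $\bar{\mathbf C}$. Agreement on $\bar{\mathbf C}$ thus forces $|\mathbf Z|\ge t(\mathbf T)$, and
$$\mathbb E\,p_{\mathbf T}\le\binom n{t(\mathbf T)}(3/K)^{t(\mathbf T)}\le4^nK^{-t(\mathbf T)} .$$
Some choice of matrices therefore has $\sum_{\mathbf T}K^{t(\mathbf T)}p_{\mathbf T}\le8^n$. Every $\mathbf T$ in (b) has $t(\mathbf T)\ge t$. □

### 4.2 Upper Bounds

**Definition 5 (Cover).** A *design* for $\mathbf C$ is a probability distribution over experiments in clean sources that set $\mathbf X=\mathbf x$ and otherwise intervene only within $\mathbf O$. It is a *$\beta$-cover* if the law $\nu$ that it induces on $\bar{\mathbf C}$ satisfies $P\le\beta\nu$.

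The *crude design* sets all of $\mathbf O$ uniformly at random in one clean source. It is a $k^n$-cover, because $P\le Q[\mathbf C]$.

The estimator below is the tabular plug-in familiar from off-policy evaluation (Yin and Wang 2020), preceded by a pilot that chooses the design.

**Lemma 3.** *Let $\beta\ge1$. Suppose that for every $k$-model and every $\mathbf x$, each exposed component has a $\beta$-cover, which may depend on the model. Then $\sigma^2(k)\le24n^3\beta$.*

*Proof.* Order $\mathbf A$ topologically as $V_1,V_2,\dots$. The *context* of $V_i\in\mathbf C$ is the value $w$ of the earlier vertices of $\bar{\mathbf C}$. Under $P$, and under any design for $\mathbf C$, the probability of $v_1,\dots,v_i$ is $Q[\mathbf C_{\le i}]$ times a factor free of $v_i$. So the conditional law of $V_i$ given its predecessors is the same kernel $q_i(v_i\mid w)=Q[\mathbf C_{\le i}]/Q[\mathbf C_{<i}]$ in both cases. If $\mathbf C$ is not exposed, target observations have law $P$ on $\bar{\mathbf C}$, and we use them as its design.

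*The plug-in.* For each $i$, draw $\ell$ fresh units from a design for its component. Suppose that their contexts have law $\nu_i\ge P/(2k^n)$. Let $\hat q_i$ be the empirical kernel, taken uniform at unseen contexts, and let $\hat P=\prod_i\hat q_i$. For any event $\mathcal E$ on $\mathbf A$, telescoping gives $\hat P(\mathcal E)-P(\mathcal E)=\sum_i\xi_i$, where
$$\xi_i=\sum_wP(w)\sum_v(\hat q_i-q_i)(v\mid w)\,h_i(w,v).$$
Here $h_i\in[0,1]$ depends only on $P$ and the $\hat q_l$ with $l>i$. It is therefore independent of the $i$th sample.

Condition on $h_i$ and on the context counts $n_w$. The inner sums for seen contexts are independent and centered, with variances at most $1/n_w$. The others are constants of absolute value at most $1$. Hence
$$\mathbb E\xi_i^2\le\sum_wP(w)^2\,\mathbb E\frac{\mathbb 1\{n_w>0\}}{n_w}+\mathbb E\Big(\sum_wP(w)\mathbb 1\{n_w=0\}\Big)^2 .$$
The expectation in the first sum is at most $2/(\ell\nu_i(w))$. Also $\Pr(n_w=0)\le e^{-\ell\nu_i(w)}\le1/(\ell\nu_i(w))$, and two distinct contexts are both unseen with probability at most the product of these bounds. With $\chi_i=\sum_wP(w)^2/\nu_i(w)$, we get
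$$\mathbb E\big(\hat P(\mathcal E)-P(\mathcal E)\big)^2\le n^2\Big(\frac{3\max_i\chi_i}{\ell}+\frac{4k^{4n}}{\ell^2}\Big).\tag{1}$$

*The pilot.* Spend half of the units on estimating $P$ by the plug-in with crude designs, and the laws of the finitely many experiments by frequencies. All errors tend to zero in probability, uniformly over models.

For each exposed $\mathbf C$, choose a design minimizing the estimated value of $\max(P-\beta\nu)$ on $\bar{\mathbf C}$. A $\beta$-cover exists. So for any fixed $\delta>0$, the chosen design has $P\le\beta\nu+\delta$ with probability tending uniformly to one.

Mix the chosen design equally with the crude one, and call the induced law $\nu'$. Always $P\le2k^n\nu'$. When the pilot succeeds, also $P\le4\beta\nu'$ wherever $P\ge2\delta$, so $\sum P^2/\nu'\le4\beta+4\delta k^{2n}$. By Cauchy–Schwarz, marginalizing to a context cannot increase this sum. Hence $\mathbb E\max_i\chi_i\le4\beta+o(1)$, uniformly over models. Apply (1) with $\ell=\lfloor N/(2n)\rfloor$. □

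**Lemma 4.** *If $\mathbf Z$ is a shield for a clean source $j$, then $\mathbf C$ has a $k^{|\mathbf Z|}$-cover.*

*Proof.* Take $\mathbf B,\mathbf L$ from Definition 3, and put $\mathbf F=\mathbf B\setminus\mathbf L$. The parents of $\mathbf C\cup\mathbf B$ lie in $\mathbf X\cup\mathbf C\cup\mathbf B\cup\mathbf Z$. The parents of $\mathbf F$ lie in $\mathbf X\cup\mathbf F\cup\mathbf Z$. No bidirected edge joins $\mathbf F$ to $\mathbf C\cup\mathbf L$.

Draw $\mathbf z$ uniformly, and draw $\mathbf f$ from $Q[\mathbf F]$ at $(\mathbf x,\mathbf z)$. In source $j$, set $\mathbf X$, $\mathbf F$ and $\mathbf Z\setminus\mathbf C$ to these values. Since $\mathbf C\cup\mathbf L$ avoids $\Delta^j$, its law is $Q[\mathbf C\cup\mathbf L]$. Thus on $\mathbf C\cup\mathbf B\cup\mathbf Z\supseteq\bar{\mathbf C}$,
$$\nu\ge k^{-|\mathbf Z|}Q[\mathbf F]\,Q[\mathbf C\cup\mathbf L]=k^{-|\mathbf Z|}Q[\mathbf C\cup\mathbf B]\ge k^{-|\mathbf Z|}P .\qquad\square$$

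Together, the four lemmas bound the price from both sides.

**Theorem 1.** *For every instance and every $k\ge8$,*
$$2^{-6n-9}\,k^{\tau}\le\sigma^2(k)\le24n^3\,k^{\tau^+}.$$
*In particular, on plain instances with $\tau<\infty$, $\sigma^2(k)=\Theta(k^\tau)$ and $\kappa=\tau$.*

*Proof.* The upper bound follows from Lemmas 3 and 4. For finite $\tau$, apply Lemmas 1 and 2 to a maximizing component, with $K$ a power of two in $(k/8,k/4]$, and use $\tau\le n$. If $\tau=\infty$, some exposed component has no clean source. Then (b) is vacuous, so every $p>0$ is admissible in Lemma 1. □

If $\tau<\infty$, the proof of Lemma 3 shows that the effect is *m*-transportable. The converse can fail, because we impose no uniform lower bound on treatment probabilities. On plain instances, combining several sources for one component never improves on the exponent of the best single source.

**Corollary 1.** *For $n\ge3$, the largest finite exponent on $n$ variables is $\lfloor n/2\rfloor-1$. It is attained with two sources.*

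*Proof.* The set $\mathbf O$ is a shield for any clean source, and so is $\mathbf C$ without its topologically last vertex. Their sizes sum to $|\mathbf A|-1\le n-2$. The chain of Section 3 attains the bound. □

Now give that chain a single source that differs from the target only at $X$. The exponent drops to $0$. Yet line 4 of **msID** still splits the query, and the algorithm returns a formula in the same two c-factors. A protocol that samples only those terms and the target is also a protocol for the two-source instance. It therefore pays $\Omega(k^{\lfloor n/2\rfloor-1})$.

## 5 Computing the Exponent

**Theorem 2.** *Deciding whether $\kappa\le t$, for a plain instance and an integer $t$, is NP-complete. Hardness holds with one source.*

*Proof.* A source and a cut for each exposed component form a certificate.

For hardness we reduce from vertex cover. Given a graph on $\{1,\dots,q\}$, create $X\to Y$. For each vertex $i$, create $R_i\to W_i\to Y$ and $R_i\leftrightarrow Y$. For each edge $il$ with $i<l$, create $W_i\to T_{il}\to W_l$. Let $\Delta^1$ consist of the $T_{il}$.

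The instance is plain, and its only exposed component is $\{R_1,\dots,R_q,Y\}$. A return path through $T_{il}$ contains $W_i$ and $W_l$, so a vertex cover gives a cut. Conversely, a cut meets $\{R_i,W_i,T_{il},W_l\}$ for every edge. Replacing each of $R_i,W_i,T_{il}$ by $i$ gives a vertex cover that is no larger. □

We next show that no computable cut number closes the gap in Theorem 1 on all instances.

**Networks and Confounded Relays** A *network* is a directed acyclic graph with roots $W_1,\dots,W_s$, called *messages*, and distinct nonroots $\hat W_1,\dots,\hat W_s$, called *receivers*. Every vertex is a receiver or an ancestor of one. The *instance of the network* adds vertices $X,Y,R_i,V_i,B_i$ and edges
$$X\to Y,\quad R_i\to V_i\to B_i\to Y,\quad \hat W_i\to B_i,\quad R_i\leftrightarrow Y,\quad V_i\leftrightarrow W_i .$$
It has one source, with $\Delta^1=\{W_1,\dots,W_s\}$. The only exposed component is $\mathbf C=\{R_1,\dots,R_s,Y\}$. The $B_i$ form a shield, so the effect is transportable and $\kappa\le s$.

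On $\bar{\mathbf C}$, both $P$ and the law of any design equal $Q[\mathbf C]$ times a kernel for $\mathbf b$ given $\mathbf r$. To check a cover, it suffices to compare these kernels. Fix $\mathbf r,\mathbf b$ and put
$$g_i(w,y)=\sum_vP(V_i=v\mid W_i=w,r_i)\,P(b_i\mid V_i=v,\hat W_i=y),$$
$$m_i(y)=\mathbb E\,g_i(W_i,y),\qquad \alpha_i=\mathbb E\,m_i(\hat W_i).$$
Expectations refer to the target law of the network. We have
$$P(\mathbf b\mid\mathbf r)=\mathbb E\prod_ig_i(W_i,\hat W_i).\tag{2}$$
The crude design has kernel $k^{-s}$. To *redraw* the network means to set its vertices, by intervention, to an independent draw from their target law. After redrawing, $B_i=b_i$ has probability $\alpha_i$.

**Proposition 2.** *Let $s=3$, and let the network consist of the arrows $W_{i-1}\to\hat W_i$, with indices modulo $3$. Then $\sigma^2(k)=\Theta(k^{3/2})$.*

*Proof.* For the lower bound take $\Omega=\mathbb Z_K^2$. All vertices except the $B_i$ are read only through their first coordinate. Put a uniform $u_i\in\mathbb Z_K$ on $V_i\leftrightarrow W_i$, and set
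$$W_i=u_i,\quad \hat W_i=W_{i-1},\quad V_i=R_i+u_i,\quad B_i=(V_i,\hat W_i).$$
Let $\Gamma$ require, for each $i$, that the first coordinate of $B_i$ minus the second coordinate of $B_{i+1}$ equals $R_i$.

Under an intervention as in (b), all second coordinates of the $B_i$ are constant. The first coordinate of $B_i$ is either constant or $R_i+u_i$. So the three equations hold independently, each with probability $1/K$. This is a $(K^2,K^{-3})$-probe, and Lemma 1 applies.

For the upper bound, the receivers are independent, so redrawing has kernel $\alpha_1\alpha_2\alpha_3$. Averaging over the private noise of the receivers turns (2) into $\mathbb E\prod_iG_i(W_i,W_{i-1})$, where $0\le G_i\le1$ and $\mathbb EG_i=\alpha_i$. Two applications of Cauchy–Schwarz give the following case of Finner's (1992) inequality:
$$P(\mathbf b\mid\mathbf r)\le\prod_i(\mathbb EG_i^2)^{1/2}\le(\alpha_1\alpha_2\alpha_3)^{1/2}.$$
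The right side is at most $k^{3/2}(k^{-3}+\alpha_1\alpha_2\alpha_3)/2$. So the equal mixture of redrawing and the crude design is a $k^{3/2}$-cover. □

**Networks and Solvability** We use two notions of approximate solution.

A network is *strongly solvable* if, for every $\delta>0$, there are arbitrarily large $K$ and functions at the nonroots, over an alphabet of size at most $K^{1+\delta}$, that give $\hat W_i=W_i$ for all $i$ and all messages in $\mathbb Z_K^s$.

It is *weakly solvable* if, for every $\delta>0$, there are a $k$ and $k$-valued random variables on its vertices such that each nonroot is a function of its parents and, with entropies in base $k$,
$$H(W_1,\dots,W_s)\ge s-\delta,\qquad H(W_i\mid\hat W_i)\le\delta\ \text{ for all }i .$$

**Lemma 5.** *If a network is strongly solvable, its instance has $\kappa=s$. If $\kappa=s$, the network is weakly solvable.*

*Proof.* Take a strong solution, and enlarge its alphabet to $\mathbb Z_{K'}$, where $K'\le2K^{1+\delta}$ is a multiple of $K$. With $u_i$ uniform in $\mathbb Z_K$ and arithmetic modulo $K$, set $W_i=u_i$, $V_i=R_i+u_i$ and $B_i=V_i-\hat W_i$. Let $\Gamma$ require $B_i\equiv R_i$ for all $i$.

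Under an intervention as in (b), the whole network is constant, so the differences $B_i-R_i$ are independent and uniform modulo $K$. This is a $(K',K^{-s})$-probe. Lemma 1 gives $\kappa\ge s/(1+\delta)$ for every $\delta>0$.

Now suppose that $\kappa=s$, and fix $\delta\in(0,1)$. Let design $i$ redraw the network and set every $B_l$ with $l\neq i$ uniformly. Its kernel is $k^{1-s}\alpha_i$. Mix these $s$ designs and the crude one equally. By Lemma 3, for arbitrarily large $k$ there is a model in which the mixture is not an $(s+1)k^{s-\delta}$-cover. In that model some $\mathbf r,\mathbf b$ satisfy
$$P(\mathbf b\mid\mathbf r)\ge k^{-\delta},\qquad \alpha_i\le k^{-1+\delta}\ \text{ for all }i .$$

Put $\varepsilon=k^{-2\delta}$, and let $p_i$ be the mass function of $W_i$. Let $\mathcal G$ be the event that, for all $i$,
$$g_i(W_i,\hat W_i)\ge\varepsilon,\qquad m_i(\hat W_i)\le k^{-1+3\delta},\qquad p_i(W_i)\ge\varepsilon/k .$$
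By (2), the first conditions hold together with probability at least $k^{-\delta}-\varepsilon$. Each remaining condition fails with probability at most $\varepsilon$, by Markov's inequality or by counting. Thus $\Pr(\mathcal G)\ge\varepsilon$ for large $k$.

Recall that $m_i(y)=\sum_wp_i(w)g_i(w,y)$. On $\mathcal G$, the term of $m_i(\hat W_i)$ at $w=W_i$ is at least $\varepsilon^2/k$. So $\hat W_i$ leaves at most $k^{7\delta}$ possibilities for $W_i$. Also $p_i(W_i)\le m_i(\hat W_i)/\varepsilon\le k^{-1+5\delta}$ on $\mathcal G$.

Fix the private noise of the nonroots so that $\mathcal G$ retains probability at least $\varepsilon$, and condition on $\mathcal G$. Nonroots are now functions of their parents, and $H(W_i\mid\hat W_i)\le7\delta$. The messages were independent before conditioning, so each message vector now has probability at most $k^{-s+(5s+2)\delta}$. Their joint entropy is therefore at least $s-(5s+2)\delta$. Since $\delta$ was arbitrary, the network is weakly solvable. □

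**Networks and Entropy Vectors** A function $h$ on the subsets of $[q]$ is *almost entropic* if it is a limit of joint entropy functions of $q$ finite random variables. Such functions form a closed convex cone (Yeung 2008). Yashfe (2025, Theorem 1) proved that no algorithm decides, given $q$ and an integer-valued $h$, whether $h$ is almost entropic.

The following reduction adapts known devices. They are the encoding of entropy vectors by networks (Chan and Grant 2008), broadcasting with side information (Alon et al. 2008), and the merging of receivers due to Dougherty and Zeger (2006).

**Lemma 6.** *Let $q\ge2$, and let $h$ be integer-valued with $h(\emptyset)=0$ and $0\le h(I)\le g$, where $g=h([q])\ge1$. One can construct a network that is strongly solvable if $h$ is almost entropic, and is weakly solvable only if $h$ is almost entropic.*

*Proof.* For each nonempty $I\subseteq[q]$, create a block $Z_I$ of $h(I)$ messages and a block $Z'_I$ of $g-h(I)$ messages. Call these messages *symbols*. Let $\Sigma$ be the set of symbols, and let $M=|\Sigma|>g$. A *rule* $J\Rightarrow W$ asks that the symbol $W$ be determined by the set of symbols $J$. We impose the following rules, one for each symbol on the right:
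$$Z_{[q]}\Rightarrow\Sigma,\qquad Z_I\Rightarrow Z_{\{i\}}\ \ (i\in I),\qquad Z'_I\cup\bigcup_{i\in I}Z_{\{i\}}\Rightarrow Z_{[q]} .$$
Add $M-g$ *broadcast* vertices, each with parent set $\Sigma$. For each rule $J\Rightarrow W$, add a *decoder* of $W$ whose parents are $J$ and the broadcast vertices.

For a symbol $W$ with decoders $D_1,\dots,D_t$, put $E'_0=W$. For $l=1,\dots,t$, add:

- a new message $F_l$;
- a vertex $E_l$ with parents $E'_{l-1},F_l$;
- a vertex $E'_l$ with parents $E_l,F_l$;
- the receiver of $F_l$, with parents $E_l,D_l$.

The receiver of $W$ is $E'_t$. This completes the network.

*Suppose that $h$ is almost entropic.* Choose a law with rational probabilities whose entropies, in bits, are within $\delta/3$ of $h$. Let $\mathcal T$ be the set of sequences of length $d$ with exactly this empirical law, where $d$ is a large multiple of the denominators. Put $K=2^d$. By Stirling's formula, $|\mathcal T|\ge K^{g-\delta}$, and the projection of $\mathcal T$ to $I$ has at most $K^{h(I)+\delta}$ elements. Its fibers have a common size, which is at most $K^{g-h(I)+\delta}$.

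For $\omega\in\mathcal T$, encode its projection to $I$ injectively by a value of $Z_I$ in $\mathbb Z_K^{h(I)}$ and a remainder with at most $\lceil K^\delta\rceil$ values. Encode its position in the fiber likewise by $Z'_I$ and a remainder. Keep only those $\omega$ with the most frequent tuple of remainders. Their symbol vectors form a set $\mathcal C\subseteq\mathbb Z_K^M$ of size at least $K^{g-O(\delta)}$, on which every rule holds. The implied constants depend only on $q$.

By a union bound over random translates, $\mathbb Z_K^M$ is covered by at most $1+(K^M/|\mathcal C|)M\ln K\le K^{M-g+O(\delta)}$ translates of $\mathcal C$. The broadcast vertices, over an alphabet of size $K^{1+O(\delta)}$, name a translate containing the symbol vector. Each decoder then recovers its symbol. Finally, put $E_l=E'_{l-1}+F_l$ and $E'_l=E_l-F_l$, and let the receiver of $F_l$ output $E_l-D_l$. So the network is strongly solvable.

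*Suppose that the network is weakly solvable.* Let $H$ be a limit point of the entropy functions as $\delta\to0$. It obeys the Shannon inequalities, and we read "independent" and "determined" in terms of $H$. Each vertex has entropy at most $1$, and the messages are independent with entropy $1$.

We claim that $D_l$ determines its symbol $W$. Let $\Phi$ be the set of all messages other than $F_l$. Since $\Sigma$ determines $D_l$, and $(E_l,D_l)$ determines $F_l$,
$$H(E_l\mid\Phi)\ge H(F_l\mid\Phi)=1 .$$
So $E_l$ is independent of $\Phi$, and hence $(E_l,F_{l+1},\dots,F_t)$ is independent of $\Sigma$. The symbol $W$ is determined by $E'_t$, hence by $(E_l,F_l,\dots,F_t)$, and hence by $(D_l,E_l,F_{l+1},\dots,F_t)$. As $\Sigma$ determines both $W$ and $D_l$, the independence gives $H(W\mid D_l)=0$.

Let $H'$ be $H$ conditioned on the broadcast vertices. A conditional entropy function is an average of entropy functions, so $H'$ is almost entropic. By the claim it satisfies every rule, and $H'(\Sigma)\ge M-(M-g)=g$. Put $\zeta_I=(Z_{\{i\}})_{i\in I}$. The rules give
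$$H'(\zeta_I)\le H'(Z_I)\le h(I),\qquad g\le H'(\zeta_I,Z'_I)\le H'(\zeta_I)+g-h(I).$$
Thus $H'(\zeta_I)=h(I)$ for all $I$, and $h$ is almost entropic. □

**Theorem 3.** *No algorithm decides, given an instance and an integer $s$, whether $\kappa=s$. This holds for transportable effects with one source, one treatment and one outcome, even when $\kappa\le s$ is known.*

*Proof.* For integer vectors outside the hypotheses of Lemma 6, being almost entropic is trivial to decide. For the others, construct the network of Lemma 6, and let $s$ be its number of messages. By Lemmas 5 and 6, its instance has $\kappa=s$ exactly when $h$ is almost entropic. Yashfe's theorem completes the proof. □

## 6 Conclusion

We have bounded the number of units needed to estimate a transported effect under the best adaptive use of the sources. On plain instances the price is $\Theta(k^\tau)$, where $\tau$ is a cut number that is NP-hard to compute. On general instances the exponent lies between $\tau$ and $\tau^+$ and can be fractional, and whether it equals a given integer is undecidable. The existence of a transport formula is decidable in polynomial time, but no algorithm can be complete for its exact cost in this sense.

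Our results are worst-case over positive models, and they let the sample size grow before the alphabet. They do not settle the cost at fixed accuracy, or whether the exponent can be approximated to arbitrary precision. Experiments that respond to earlier measurements on the same unit lie outside the information set of *m*-transportability, and it would be useful to know how much a limited supply of them saves.

## References

Acharya, J.; Bhattacharyya, A.; Daskalakis, C.; and Kandasamy, S. 2018. Learning and testing causal models with interventions. In *NeurIPS*. arXiv:1805.09697.

Alon, N.; Hassidim, A.; Lubetzky, E.; Stav, U.; and Weinstein, A. 2008. Broadcasting with side information. In *FOCS*.

Bareinboim, E., and Pearl, J. 2013. Meta-transportability of causal effects: A formal approach. In *AISTATS*.

Bareinboim, E., and Pearl, J. 2014. Transportability from multiple environments with limited experiments: Completeness results. In *NIPS*.

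Bhattacharyya, A.; Gayen, S.; Kandasamy, S.; Maran, A.; and Vinodchandran, N. V. 2020. Learning and sampling of atomic interventions from observations. In *ICML*. arXiv:2002.04232.

Chan, T., and Grant, A. 2008. Dualities between entropy functions and network codes. *IEEE Transactions on Information Theory* 54(10).

Dougherty, R., and Zeger, K. 2006. Nonreversibility and equivalent constructions of multiple-unicast networks. *IEEE Transactions on Information Theory* 52(11).

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46(6A).

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20(4).

Ho, T.; Médard, M.; Koetter, R.; Karger, D. R.; Effros, M.; Shi, J.; and Leong, B. 2006. A random linear network coding approach to multicast. *IEEE Transactions on Information Theory* 52(10).

Jung, Y.; Díaz, I.; Tian, J.; and Bareinboim, E. 2023. Estimating causal effects identifiable from a combination of observations and experiments. In *NeurIPS*.

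Kivva, Y.; Novik, A.; and Kiyavash, N. 2026. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Lee, S.; Correa, J. D.; and Bareinboim, E. 2020. General transportability: Synthesizing observations and experiments from heterogeneous domains. In *AAAI*.

Lee, S., and Honavar, V. 2013. *m*-Transportability: Transportability of a causal effect from multiple environments. In *AAAI*.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Pearl, J., and Bareinboim, E. 2011. Transportability of causal and statistical relations: A formal approach. In *AAAI*.

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*.

Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. In *AAAI*.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

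Yashfe, G. 2025. On the recognition problem for limits of entropy functions. arXiv:2509.06302.

Yeung, R. W. 2008. *Information Theory and Network Coding*. Springer.

Yin, M., and Wang, Y.-X. 2020. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. In *AISTATS*.
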